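# Smoothed Analysis of the Tight Unit Commitment Formulation: Proximity, Exact Algorithms and Tree Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gentile, Morales-España and Ramos described the convex hull of a thermal unit with generation limits, start-up and shut-down capabilities, and minimum up and down times. We study the multi-unit problem with these constraints, without ramping and with imbalance allowed at a bounded price. Suppose that there is one bus, that costs and minimum times are bounded, and that a fixed fraction of the units have an output range bounded away from zero. This problem is strongly NP-hard. We prove that, once the hourly costs are perturbed by independent Gaussian noise of fixed variance, it is solved exactly in time polynomial in both the number of units $G$ and the number of periods $T$, with high probability. Moreover, the linear relaxation of the tight formulation then has the optimal status for all but $O(\log GT)$ units in every period.

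Sharper results hold when divisible resources reduce the price impact of a unit to $O(1/G)$. One linear program and an expected $O(T^{1+\varepsilon})$ single-period dispatches then suffice. For fixed $T$, best-bound branch-and-bound on the tight formulation has $O(1)$ expected nodes. Three earlier formulations, used without cuts, need $2^{\Omega(G)}$ nodes on fleets with a fixed fraction of suitable peaking units. The constants depend on the noise level and on the bounds on the data, and they are large.

Keywords: Unit Commitment (UC), Mixed-Integer Programming (MIP), Smoothed analysis, Proximity, Branch-and-bound.

## 1. Introduction

Unit Commitment (UC) is the problem of deciding when each generator of a power system runs and how much it produces. It is strongly NP-hard [2], yet large instances are solved every day. Much of this success is credited to formulations that describe a single unit well. Examples are those for minimum up and down times [16], start-up and shut-down capabilities [10], and ramping [13, 9, 19]. Gentile, Morales-España and Ramos [10] motivate their convex hull formulation, called *TC*, by two expectations: its relaxed solution should lie near an optimal schedule even after the units are coupled, and it should shorten the enumeration. Experiments support both [10, 12]. Neither follows from a small integrality gap, since relaxations with almost equal gaps can have exponentially different trees [5].

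This paper proves both expectations in the setting of smoothed analysis [18]. Technical data and demand are chosen by an adversary, and only hourly costs are random. There are $G$ units and $T$ periods. Units have no ramping limits, and imbalance is allowed at a price.

The main result is Theorem 9. It assumes one bus, bounded nominal costs, prices and minimum times, and a fixed fraction of units with a non-negligible output range. Under Gaussian noise of fixed variance on the hourly no-load and marginal costs, with high probability:

- the relaxed solution of *TC* differs from an optimal schedule in only $O(\log GT)$ units in every period;
- an optimal schedule is computed in time polynomial in $G$ and $T$.

Theorem 8 treats networks in which divisible resources keep the price impact of one unit at $O(1/G)$. There the proximity bound is independent of $G$, and the degree of the polynomial is independent of the noise level.

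We then compare formulations on a fixed horizon, in the same regime of small price impact. The expected size of a best-bound tree for *TC* does not grow with $G$ (Theorem 10). In contrast, the formulations *1bin*, *3bin* and *TC0* tested in [10], used without cuts, need exponentially many nodes just to reach the root bound of *TC* (Theorem 11). This holds when a fixed fraction of the fleet consists of suitable peaking units and the price exceeds their marginal cost in some interior period. *TC0* differs from *TC* in one term of one family of inequalities.

The closest earlier results all deteriorate with the number of coupling constraints, which here is at least $T$. Bertsekas et al. [3] bound the duality gap of UC independently of $G$, which gives approximate solutions. Dey, Dubey and Molinaro [7] and Borst et al. [4] obtain polynomial trees for binary programs with a fixed number of random constraints. Cslovjecsek et al. [6] prove proximity for convexified block-structured integer programs, with a bound exponential in the number of linking rows. To our knowledge, no exact algorithm with a polynomial smoothed or average-case bound was known for UC when both $G$ and $T$ grow. Our bounds are not polynomial in the inverse noise level. The link between such bounds and pseudo-polynomial algorithms [1] suggests that they cannot be.

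The main new tool is a rule for fixing variables whose threshold does not involve the total integrality gap (Lemma 4). Its proof uses a weight function in time, as in Caccioppoli's inequality; decay of sensitivity in continuous optimization is studied in [17]. We also borrow the following ideas:

- lost opportunity costs at convex hull prices [11];
- the isolation argument [14, 1];
- the counting of nodes by reduced costs [7];
- the midpoint argument of Dey and Shah [8].

Section 2 fixes the notation and Section 3 states the model. Section 4 proves the results on proximity and running time. Section 5 compares branch-and-bound trees, and Section 6 concludes.

## 2. Notation

Units are indexed by $g=1,\dots,G$ and periods by $t=1,\dots,T$. There are $N$ buses, and $\|\cdot\|$ is the Euclidean norm. For $\pi=(\pi_1,\dots,\pi_T)$ with $\pi_t\in\mathbb R^N$ and a set $I$ of periods, let $|\pi|_I=\sum_{t\in I}\|\pi_t\|$. We omit $I$ when it is the whole horizon.

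### 2.1. Parameters

- $\overline P_g,\underline P_g$: maximum and minimum output.
- $SU_g,SD_g$: start-up and shut-down capability. Power is scaled so that $0\le\underline P_g\le SU_g,SD_g\le\overline P_g\le1$.
- $TU_g,TD_g$: minimum up and down time.
- $c_{gt},b_{gt}$: no-load and marginal cost in period $t$.
- $C^{SU}_g,C^{SD}_g$: start-up and shut-down cost.
- $D_t\in\mathbb R^N$: demand.

### 2.2. Decision Variables

- $u_{gt},v_{gt},w_{gt}$: binary status, start-up and shut-down variables.
- $p_{gt}$: output above the minimum. The total output is $\hat p_{gt}=\underline P_gu_{gt}+p_{gt}$.
- $P_{gt}\in\mathbb R^N$: the vector with $\hat p_{gt}$ at the bus of unit $g$ and zero elsewhere.
- $z_t=D_t-\sum_gP_{gt}$: the residual demand.

## 3. Modeling the Units and the Market

We drop the unit index and set $v_t=w_t=0$ for $t\notin\{2,\dots,T\}$. The formulation *TC* has the bounds $0\le u\le1$ and $v,w,p\ge0$, and for $t\ge2$ the constraints

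$$u_t-u_{t-1}=v_t-w_t,\qquad \sum_{i=t-TU+1}^{t}v_i\le u_t,\qquad \sum_{i=t-TD+1}^{t}w_i\le1-u_t .$$

If $TU\ge2$, the output in every period satisfies

$$p_t\le(\overline P-\underline P)u_t-(\overline P-SU)v_t-(\overline P-SD)w_{t+1}.$$

If $TU=1$, it satisfies instead

$$\begin{aligned}p_t&\le(\overline P-\underline P)u_t-(\overline P-SD)w_{t+1}-\max(SD-SU,0)\,v_t,\\ p_t&\le(\overline P-\underline P)u_t-(\overline P-SU)v_t-\max(SU-SD,0)\,w_{t+1}.\end{aligned}\tag{1}$$

A *schedule* is a solution $x_g=(u,v,w,p)$ with binary $u,v,w$, and $X_g$ is the set of schedules. Runs that touch an end of the horizon are exempt from the minimum times. By Theorem 5 of [10], the inequalities above describe $\operatorname{conv}X_g$.

The cost of a unit is $f_g(x_g)=\sum_t(c_{gt}u_{gt}+b_{gt}\hat p_{gt}+C_g^{SU}v_{gt}+C_g^{SD}w_{gt})$. The UC problem is

$$\mathrm{OPT}=\min\Big\{\sum_gf_g(x_g)+\sum_tF_t(z_t):\ x_g\in X_g\Big\}.\tag{2}$$

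Each $F_t:\mathbb R^N\to\mathbb R$ is convex and piecewise linear, and is given by a linear program. It is the least cost of covering the residual demand, within the transmission limits, by resources that need no commitment. These may include imports, wind, must-run plant, flexible load and penalized imbalance. For instance, $F_t(z)=V|z|$ models a fixed demand on one bus with imbalance penalty $V$. Once the statuses are fixed, (2) splits into $T$ single-period linear programs, called *dispatch problems*.

The *relaxation* replaces $X_g$ by $\operatorname{conv}X_g$, and its value is $\mathrm{LP}$. Let $\bar x$ be any optimal solution of the relaxation, with residuals $\bar z_t$. By duality there are *prices* $\pi_t\in\partial F_t(\bar z_t)$ such that each $\bar x_g$ minimizes the *net cost* $f_g(x_g)-\sum_t\pi_t\cdot P_{gt}$. Let $R_g(x_g)$ be the net cost minus its minimum, and put

$$B_t(z)=F_t(z)-F_t(\bar z_t)-\pi_t\cdot(z-\bar z_t).$$

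The price terms cancel, so

$$\operatorname{cost}(x)-\mathrm{LP}=\sum_gR_g(x_g)+\sum_tB_t(z_t).\tag{3}$$

All terms on the right are nonnegative on the relaxation. Tightness enters here: $\bar x_g$ is a convex combination of *schedules* with $R_g=0$.

Since outputs lie in $[0,1]$, we also have the following fact.

**(F)** If prices change from $\pi$ to $\pi'$, the difference between the net costs of two schedules of a unit on an interval $I$ changes by at most $|\pi'-\pi|_I$.

**Definition 1.** Let $\kappa>0$ and let $\lambda\ge1$ be an integer. The market is *$(\kappa,\lambda)$-deep* if

$$F_t(z+\Delta)\le F_t(z)+\pi'\cdot\Delta+\kappa\big(\lambda\|\Delta\|+\|\Delta\|^2\big)$$

for all $t$, $z$, $\Delta$ and $\pi'\in\partial F_t(z)$.

On one bus, a supply curve with steps of width at least one and height at most $\kappa$ is $(\kappa,1)$-deep. Thus $\kappa=O(1/G)$ when divisible resources grow with the fleet and their offers are spread evenly over a fixed price range. The curve $V|z|$ is $(2V,1)$-deep.

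We say that the data are *$(L,V)$-bounded*, with $L\ge3$, if:

- $TU_g,TD_g\le L$ for every unit;
- start-up and shut-down costs lie in $[0,V]$;
- all subgradients of the $F_t$ have coordinates in $[-V,V]$.

Bounded data and a deep market do not make (2) easy in the worst case; see Appendix A.

## 4. Strength of the Relaxation over Long Horizons

We first show that nearly optimal points have nearly equal prices.

**Lemma 2.** *Let the market be $(\kappa,\lambda)$-deep. Let $\pi'_t\in\partial F_t(z_t)$ and $y_t=\max(0,\|\pi'_t-\pi_t\|/\kappa-\lambda)$. Then*

$$\kappa y_t^2/4\le B_t(z_t)\le(\pi'_t-\pi_t)\cdot(z_t-\bar z_t).\tag{4}$$

*If the $z_t$ are the residuals of a point of the relaxation with cost at most $\mathrm{LP}+\Gamma$, then every set $I$ of periods satisfies*

$$|\pi'-\pi|_I\le\kappa\lambda|I|+2\sqrt{\kappa|I|\Gamma}.\tag{5}$$

*Proof.* Bound $F_t(z_t+\Delta)$ from below by the subgradient $\pi_t$ at $\bar z_t$, and from above by Definition 1. This gives

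$$B_t(z_t)\ge(\pi_t-\pi'_t)\cdot\Delta-\kappa\lambda\|\Delta\|-\kappa\|\Delta\|^2 .$$

Taking $\Delta$ of length $y_t/2$ in the direction of $\pi_t-\pi'_t$ proves the first inequality in (4). The second is the subgradient inequality for $\pi'_t$. By (3), $\sum_tB_t(z_t)\le\Gamma$, so (5) follows from (4) and the Cauchy–Schwarz inequality. □

Next we cut the horizon of each unit into independent pieces. Different units are cut at different times, so the problem itself does not decompose.

**Definition 3.** Let all minimum times be at most $L$. An instance is *segmented* as follows. Some statuses are fixed and some $p_{gt}$ are fixed at zero, which restricts each $\operatorname{conv}X_g$ to a nonempty face. The horizon of each unit is cut into intervals, with the status fixed at zero in the $L$ periods before each cut. A *segment* $j$ is a unit together with one of its intervals $I_j$, and its length is $\ell_j=|I_j|$.

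The schedules of a unit are then the product of the schedules of its segments. We may therefore treat segments as units in (3), and write $x_j$, $P_{jt}$ and $R_j$.

To *round* a segment is to replace $\bar x_j$ by a random schedule with $R_j=0$ and mean $\bar x_j$. Suppose that some segments are rounded independently, $n_t$ of which contain $t$. Then $\mathbb E\|z_t-\bar z_t\|^2\le n_t/4$, so in a $(\kappa,\lambda)$-deep market

$$\mathbb E\,B_t(z_t)\le\kappa\big(\lambda\sqrt{n_t}/2+n_t/4\big)\le\kappa\lambda n_t.\tag{6}$$

For $t\in I_j$, consider the least net cost of segment $j$ with $u_t=1$ and the least net cost with $u_t=0$. Let $r_{jt}$ be the absolute value of their difference, or $\infty$ if one of the two statuses is impossible. Call $j$ *$K$-marginal* if

$$\min_{t\in I_j}r_{jt}\le\kappa\lambda K\ell_j .$$

Let $M(K)$ be the maximum over $t$ of the total length of the $K$-marginal segments containing $t$. Let $K^*$ be the largest positive integer $K$ with

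$$K\le15\,\big(1+M(K)/\lambda\big)^{3/4}.\tag{7}$$

It exists because $K=1$ satisfies (7) and $M(K)\le GT$. The $K^*$-marginal segments are called *free*. The *width* $W$ is the largest number of free segments that contain a common period. All these quantities are computed from the prices of the relaxation.

**Lemma 4.** *Let the instance be segmented and the market $(\kappa,\lambda)$-deep. Then every optimal solution $x^*$ of (2) has the same statuses as $\bar x$ on every segment that is not free.*

*Proof.* Let $A$ be the set of segments on which the statuses of $x^*$ and $\bar x$ differ. Let $\pi^*_t\in\partial F_t(z^*_t)$ be optimal prices of the dispatch problems of $x^*$. Define $y_t$ as in Lemma 2 with $\pi'=\pi^*$, and let $y=\max_ty_t$. For $t\in I_j$ put

$$e_{jt}=(\pi^*_t-\pi_t)\cdot(P^*_{jt}-\bar P_{jt}),\qquad\text{so that}\quad|e_{jt}|\le\kappa(y_t+\lambda).$$

**Claim 1.** For every $t$, $\ \kappa y_t^2/4\le-\sum_{j\in A:\,t\in I_j}e_{jt}$.

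*Proof of Claim 1.* The sum of $e_{jt}$ over all segments containing $t$ equals $-(\pi^*_t-\pi_t)\cdot(z^*_t-\bar z_t)$. By (4), this is at most $-\kappa y_t^2/4$. If $j\notin A$, the two outputs in period $t$ lie in the same interval, on which they are optimal for $\pi^*_t$ and $\pi_t$ respectively. Adding the two optimality inequalities gives $e_{jt}\ge0$. **End of Claim 1.**

**Claim 2.** For every segment $j$, $\ \sum_{t\in I_j}e_{jt}\ge R_j(x^*_j)-2\kappa\lambda\ell_j$.

*Proof of Claim 2.* Replace $x^*_j$ by another schedule. By Definition 1, the total cost rises by at most the rise in net cost at prices $\pi^*$ plus $2\kappa\lambda\ell_j$. The total cost cannot fall. Averaging over the schedules that make up $\bar x_j$, we find that at prices $\pi^*$ the net cost of $\bar x_j$ minus that of $x^*_j$ is at least $-2\kappa\lambda\ell_j$. At prices $\pi$, the net cost of $x^*_j$ minus that of $\bar x_j$ is $R_j(x^*_j)$. These two differences add up to $\sum_te_{jt}$. **End of Claim 2.**

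If $j\in A$, some schedule with $R_j=0$ differs from $x_j^*$ in the status of some period $t$. Claim 2 then gives

$$r_{jt}\le R_j(x^*_j)\le\kappa\ell_j(y+3\lambda).$$

Hence every segment of $A$ is $K$-marginal for $K=\lceil y/\lambda\rceil+3$. It remains to show that this $K$ satisfies (7).

Write $M=M(K)$ and $h=\sqrt{1+M/\lambda}$. Choose $t_0$ with $y_{t_0}=y$, and set

$$\psi_t=e^{-|t-t_0|/h},\qquad\psi^j=\min_{t\in I_j}\psi_t .$$

For $t\in I_j$ we have $0\le\psi_t-\psi^j\le\psi_t\ell_j/h$. By Claim 2,

$$-\sum_{t\in I_j}\psi_te_{jt}=-\psi^j\sum_{t\in I_j}e_{jt}-\sum_{t\in I_j}(\psi_t-\psi^j)e_{jt}\le\kappa\sum_{t\in I_j}\psi_t\Big(2\lambda+\frac{(y_t+\lambda)\ell_j}{h}\Big).$$

The segments of $A$ containing any given period have total length at most $M$, so there are at most $M$ of them. Summing over $j\in A$ and using Claim 1, we obtain

$$\sum_t\psi_t\frac{y_t^2}{4}\le\sum_t\psi_t\Big(2\lambda M+\frac{(y_t+\lambda)M}{h}\Big)\le\sum_t\psi_t\Big(3\lambda M+\frac{y_t^2}{8}+\frac{2M^2}{h^2}\Big).$$

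Now $M\le\lambda h^2$ and $\sum_t\psi_t\le1+2h\le3h$. Therefore

$$\frac{y^2}{8}\le\sum_t\psi_t\frac{y_t^2}{8}\le15\lambda Mh\le15\lambda^2h^3 .$$

So $y\le11\lambda h^{3/2}$, and $K\le y/\lambda+4\le15h^{3/2}$, which is (7). □

**Lemma 5.** *Under the hypotheses of Lemma 4, an optimal solution of (2) is found by solving the relaxation and at most $2^{(L+2)W}T$ dispatch problems. For fixed $L$, the remaining work is $O(GT\log(2GT))+2^{O(W)}GT$ operations.*

*Proof.* Forward and backward shortest paths in the state graph of each unit give all the $r_{jt}$ in $O(GT)$ operations. To find $K^*$, sort the segments by the least $K$ at which they become marginal and insert them in that order. Fix the statuses of the segments that are not free, as Lemma 4 allows.

Now use dynamic programming over time. A state at time $t$ lists admissible statuses on $I_j\cap[t-L,t+1]$ for every free segment $j$ containing $t$. There are at most $2^{(L+2)W}$ states. Each determines the commitment costs and output limits of period $t$, so one dispatch problem gives its cost. Join states of consecutive periods when they agree on their common statuses. A minimum time constraint involves at most $L+1$ consecutive statuses, so paths correspond to feasible commitments. A shortest path is optimal. □

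We now bound the width. The difficulty is that the prices depend on all the random costs.

**Lemma 6.** *Consider a random segmented instance in which a random variable $\omega$ determines everything except the no-load costs. Assume that:*

- *given $\omega$, the $c_{gt}$ are independent with densities at most $\phi$, where $\kappa\phi G\le\beta$;*
- *for each $t$, the lengths of the $G$ segments containing $t$ are independent and satisfy $\mathbb E\,e^{\ell_j/\tau}\le2$, where $\tau\ge1$.*

*Then there is an integer $k_0=k_0(\beta,\tau)$ such that every integer $k\ge k_0\lambda$ satisfies*

$$\Pr\big[\text{the market is }(\kappa,\lambda)\text{-deep and }W\ge k\big]\le T\,(\lambda/k)^{k/9}.$$

*Proof.* All events below are intersected with the event that the market is $(\kappa,\lambda)$-deep, which depends only on $\omega$. Constants depend only on $\beta$ and $\tau$.

**Claim 1.** Fix $\omega$, a number $K\ge1$, and a set $S$ of segments of total length $\Lambda$. The conditional probability that all of them are $K$-marginal is at most

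$$\prod_{j\in S}8\phi\kappa\ell_j^2\big(\lambda K+\sqrt{\lambda\Lambda}\big).$$

*Proof of Claim 1.* Choose a period $t_j\in I_j$ for each $j\in S$; there are $\prod_j\ell_j$ choices. We bound the probability that $r_{jt_j}\le\kappa\lambda K\ell_j$ for all $j\in S$. Condition on all no-load costs except the chosen ones, $c_{jt_j}$.

For $a\in\{0,1\}^S$, consider the relaxation with the chosen statuses fixed at $a$, if it is feasible. The chosen costs only add a constant to its objective. We can therefore select an optimal solution, and subgradients $\pi^a$ of the $F_t$ at its residuals, that do not depend on the chosen costs.

Round the segments of $S$. By (3) and (6), some outcome costs at most $\mathrm{LP}+\kappa\lambda\Lambda$. Let $a$ be its chosen statuses. By (5),

$$|\pi^a-\pi|_{I_j}\le\kappa\ell_j\big(\lambda+2\sqrt{\lambda\Lambda}\big).$$

By (F), the event under study thus implies the following for some $a$: each $r_{jt_j}$, evaluated at prices $\pi^a$, is at most

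$$\eta_j=2\kappa\ell_j\big(\lambda K+\sqrt{\lambda\Lambda}\big).$$

For fixed $a$, this quantity has the form $|c_{jt_j}-\theta_j|$, where $\theta_j$ does not depend on any chosen cost. The probability is therefore at most $\prod_j2\phi\eta_j$. Sum over $a$ and over the choices of the $t_j$. **End of Claim 1.**

Fix a period $t$. Let $Z_k(K)$ be the sum of $e^{\Lambda/(4\tau)}$ over all sets of $k$ segments that are $K$-marginal and contain $t$, where $\Lambda$ is the total length of the set.

**Claim 2.** For $k\ge1$, $\ \mathbb E\,Z_k(K)\le\big(C_1(\lambda K+\sqrt{\lambda k})/k\big)^k$.

*Proof of Claim 2.* Since $\Lambda\le k\tau e^{\Lambda/(k\tau)}$,

$$\big(\lambda K+\sqrt{\lambda\Lambda}\big)^k\le\big(\lambda K+\sqrt{\lambda k\tau}\big)^ke^{\Lambda/(2\tau)}.$$

Also $\ell^2\le32\tau^2e^{\ell/(4\tau)}$. By Claim 1 and the independence of the lengths, each set of $k$ units contributes at most

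$$\big(512\,\phi\kappa\tau^2(\lambda K+\sqrt{\lambda k\tau})\big)^k .$$

There are at most $(eG/k)^k$ such sets. **End of Claim 2.**

We have $C_1\sqrt{\lambda k}\le k/4+C_1^2\lambda$. So Claim 2 gives

$$\mathbb E\,Z_k(K)\le\Big(\frac14+\frac{C_2\lambda K}{k}\Big)^k\le4^{-k}e^{4C_2\lambda K}.$$

Sum over $k$, apply Markov's inequality, and take a union bound over $t$. For $s>0$ this yields

$$\Pr[M(K)\ge s]\le T\exp\big(4C_2\lambda K-s/(4\tau)\big).$$

If $K^*=K$, then $M(K)\ge\lambda((K/15)^{4/3}-1)$ by (7). Hence there is $c>0$ such that

$$\Pr[K^*>K]\le T\exp(-c\lambda K^{4/3})$$

for all sufficiently large $K$.

Finally take $K=(k/\lambda)^{7/8}$. If $W\ge k$, then either $K^*>K$, or $Z_k(K)\ge1$ in some period. Thus

$$\Pr[W\ge k]\le T\exp\big(-ck(k/\lambda)^{1/6}\big)+T\big(2C_1(\lambda/k)^{1/8}\big)^k .$$

This is at most $T(\lambda/k)^{k/9}$ once $k/\lambda$ is large enough. □

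It remains to produce segments. Call a period $t$ with $|b_{gt}|\le V$ *dear* for unit $g$ if $c_{gt}>8V$, and *cheap* if $c_{gt}<-8V$.

**Lemma 7.** *Let the data be $(L,V)$-bounded, and let $J$ consist of $3L$ consecutive integers. If all periods in $J$ are dear (cheap) for unit $g$, then $u_{gt}=0$ ($u_{gt}=1$) in all periods of the middle third of $J$. This holds in every optimal solution of (2) and of the relaxation.*

*Proof.* Suppose that a schedule has the opposite status in a period of the middle third, and take the maximal run of equal statuses containing that period. Reverse the statuses of this run inside $J$, with two exceptions. Keep the first third if the run extends to the left of $J$, and keep the last third if it extends to the right.

Let $n\ge1$ periods be reversed. Each kept part of the run is longer than $L$. The reversed part is the whole middle third, or merges with a neighboring run, or reaches an end of the horizon. So the minimum times still hold.

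Set the output to its minimum in newly online periods and in kept online periods adjacent to the reversed part. Outputs change in at most $n+2$ periods, all in $J$. Each change costs at most $2V$, including its effect on $F_t$. There is at most one additional start-up and one additional shut-down. The total increase is at most $2V(n+2)+2V\le8Vn$, while the no-load costs fall by more than $8Vn$. Hence the schedule is not part of an optimal solution.

The same change lowers the net cost at prices $\pi$. So the schedule has $R_g>0$ and does not occur in $\bar x_g$. □

**Theorem 8.** *Let the data be $(L,V)$-bounded, with $|b_{gt}|\le V$, and let the market be $(\kappa,1)$-deep. Let the $c_{gt}$ be independent with densities at most $\phi$, and suppose that $q\le\Pr[c_{gt}>8V]\le1-q$ for some $q>0$. Assume $\kappa\phi G\le\beta$. Then the following hold, with constants depending only on $L$, $q$, $\beta$ and, in (iii), on $\varepsilon$.*

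*(i) For $k\ge k_0$, with probability at least $1-Tk^{-k/9}$, any optimal solutions of (2) and of the relaxation differ in fewer than $k$ statuses in every period.*

*(ii) $\mathbb E[\mathrm{OPT}-\mathrm{LP}]=O(\kappa T)$.*

*(iii) For every $\varepsilon\in(0,1)$, an optimal solution is found by solving the relaxation and an expected $O(T^{1+\varepsilon})$ dispatch problems, with an expected $O((GT)^{1+\varepsilon})$ further operations.*

*Proof.* Divide the horizon into blocks of $3L$ periods, ignoring an incomplete last block. Whenever a block is entirely dear for a unit, fix the unit off in the middle third and cut its horizon after that third. By Lemma 7, no optimal solution is lost.

Let $\omega$ record which periods are dear. Given $\omega$, the no-load costs are independent with densities at most $\phi/q$. Blocks produce cuts independently, each with probability at least $q^{3L}$. The distance from a given period to the nearest cut on either side thus has a geometric tail. So Lemma 6 applies with some $\tau=\tau(L,q)$, and (i) follows from Lemma 4.

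For (ii), round all segments with a fractional status. Each of them has some $r_{jt}=0$ and is therefore $1$-marginal. By Claim 2 of Lemma 6 with $k=K=1$, the expected number of them containing a given period is $O(1)$. Now apply (3) and (6).

For (iii), the tail bound on $W$ gives $\mathbb E\,Q^W=O(T)$ for every constant $Q\ge1$. By Jensen's inequality,

$$\mathbb E\,Q^W\le\big(\mathbb E\,Q^{W/\varepsilon}\big)^\varepsilon=O(T^\varepsilon).$$

Lemma 5 completes the proof. □

The hypotheses on the costs hold for Gaussian noise of any fixed variance around means in $[-V,V]$. If marginal costs are perturbed as well, the thermal units themselves make the market deep, and that assumption can be dropped.

**Theorem 9.** *Fix $L$, $V$, $\alpha>0$ and $\sigma>0$. Consider a single-bus instance with $(L,V)$-bounded data and arbitrary demand, in which at least $\alpha G$ units have $\overline P_g-\underline P_g\ge\alpha$. Let all $c_{gt}$ and $b_{gt}$ be independent Gaussians with means in $[-V,V]$ and variance $\sigma^2$. There is a constant $C=C(L,V,\alpha,\sigma)$ such that, for every $\delta\in(0,1)$, the following hold with probability at least $1-\delta$.*

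*(i) Any optimal solutions of (2) and of the relaxation differ in at most $C\log(2GT/\delta)$ statuses in every period.*

*(ii) An algorithm that always returns an optimal solution stops after solving the relaxation and performing at most $(2GT/\delta)^C$ dispatch problems and further operations.*

*Proof.* Let $\omega$ record all $b_{gt}$ and, for each $c_{gt}$, whether it lies below, in, or above $[-8V,8V]$. Each of the three cases has probability bounded below by a constant. So, given $\omega$, the no-load costs are independent with bounded densities. Cut the horizons as in Theorem 8. The segment lengths again satisfy the hypothesis of Lemma 6.

For each $t$, fix a set $J_t$ of $3L$ consecutive integers whose middle third contains $t-1$, $t$ and $t+1$. Call $g$ *dispatchable at $t$* if $\overline P_g-\underline P_g\ge\alpha$ and all periods in $J_t$ are cheap for $g$. By Lemma 7 we may fix such a unit online in the middle third of $J_t$. Then $p_{gt}$ ranges over $[0,\overline P_g-\underline P_g]$ independently of its other variables.

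We move these variables into the market. That is, we fix them at zero in the units and replace $F_t$ by

$$\tilde F_t(z)=\min\Big\{F_t\Big(z-\sum_gp_g\Big)+\sum_gb_{gt}p_g:\ 0\le p_g\le\overline P_g-\underline P_g\Big\},$$

where $g$ ranges over the units dispatchable at $t$. The result is a segmented instance whose data, other than the no-load costs, are determined by $\omega$. Optimal solutions of (2), and optimal solutions and prices of the relaxation, carry over to it.

**Claim.** With probability at least $1-\delta/2$, the new market is $(\kappa,\lambda)$-deep with $\kappa=O(1/G)$ and $\lambda=O(\log(2GT/\delta))$.

*Proof of the Claim.* Divide $[-V,V]$ into open cells of length $\lambda/G$, ignoring the remainder. For a period $t$ and a cell, count the units that are dispatchable at $t$ and have $b_{gt}$ in the cell. This count is a sum of independent indicators with mean at least $2\mu\lambda$, for a constant $\mu>0$. By Chernoff's bound, it is below $\mu\lambda$ with probability at most $e^{-\mu\lambda/4}$. There are at most $2VGT$ pairs of a period and a cell. For $\lambda=\lceil C'\log(2GT/\delta)\rceil$ with $C'\ge1$ large, all counts are therefore at least $\mu\lambda$ with probability at least $1-\delta/2$.

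Assume this event. Let $s<s'$ be subgradients of $\tilde F_t$ at $z$ and $z'$; both lie in $[-V,V]$. A dispatchable unit with $s<b_{gt}<s'$ is at its lower bound at $z$ and at its upper bound at $z'$. No other quantity in the minimization decreases when the price rises from $s$ to $s'$. At least $(s'-s)G/\lambda-2$ cells lie between $s$ and $s'$, so

$$z'-z\ge\alpha\mu\big((s'-s)G-2\lambda\big).$$

Thus $s'-s\le\kappa(\lambda+z'-z)$ with $\kappa=\max(2,1/(\alpha\mu))/G$. Integrating gives Definition 1. **End of the Claim.**

Apply Lemma 6 with $k=k_0\lambda$, where we may assume $k_0\ge e^9$. Its bound is at most $Te^{-\lambda}\le\delta/2$. Hence, with probability at least $1-\delta$, all counts are at least $\mu\lambda$ and $W<k_0\lambda$. Lemmas 4 and 5 give (i) and (ii). The algorithm checks the counts. If one is too small, it runs the dynamic program with all segments free, so its answer is always optimal. □

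The noise enters only the objective of the linear programs. With rational technical and market data, each of them is solved in polynomially many real arithmetic operations [20]. In this model of computation, Theorem 8 gives expected polynomial time and Theorem 9 gives polynomial time with high probability.

## 5. Comparison of Branch-and-Bound Trees

### 5.1. The Tight Formulation

We consider branch-and-bound that always processes a node of least bound and branches on any binary variable that is fractional there. This subsection needs neither bounded data nor a condition on the tails of the noise.

**Theorem 10.** *Let the market be $(\kappa,1)$-deep, and let the $c_{gt}$ be independent with densities at most $\phi$. Put $\beta=\kappa\phi G$ and $m=NT$. The expected number of nodes of a best-bound tree for TC is at most*

$$6\,m!\,\exp\big(47\,T\sqrt{\beta m}\big).$$

For fixed $N$, $T$ and $\phi$, this is $O(1)$ when $\kappa=O(1/G)$. It is $\exp(O(\sqrt G))$ for a fixed demand with a bounded imbalance penalty.

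*Proof.* The Shapley–Folkman lemma states that a point in a sum of convex hulls in $\mathbb R^m$ has a representation in which all but $m$ summands lie in the original sets. Apply it to the output vectors of the schedules with $R_g=0$. We may then assume that all but $m$ of the $\bar x_g$ are schedules. Rounding the others, as in (6), gives $\mathrm{OPT}-\mathrm{LP}\le\kappa mT$.

Put $\rho=3\kappa mT$. Let $\pi'$ be subgradients at the residuals of any point of the relaxation with cost at most $\mathrm{OPT}$. By (5),

$$|\pi'-\pi|\le\rho.\tag{8}$$

Let $U\subseteq\{0,1\}^{GT}$ be the set of status vectors of the solutions of (2) with $\sum_gR_g\le2\rho$. It is nonempty.

**Claim 1.** The tree has at most $|U|$ leaves.

*Proof of Claim 1.* Under the best-bound rule, a node that is branched has a solution $x'$ of cost at most $\mathrm{OPT}$. Fixing binary variables restricts each $\operatorname{conv}X_g$ to a face. So each $x'_g$ is a convex combination of schedules that obey the fixings and minimize net cost on that face at the node's prices $\pi'$. By (8) and (F), their values of $R_g$ differ by at most $\rho$.

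For the unit being branched on, both values of the branching variable occur among these schedules. For every other unit, choose one with $R_g\le R_g(x'_g)$. By (3), each child therefore contains a solution with

$$\sum_gR_g\le\mathrm{OPT}-\mathrm{LP}+\rho\le2\rho .$$

The statuses determine all binary variables, so distinct leaves contain distinct members of $U$. **End of Claim 1.**

A set $S$ of coordinates is *shattered* by $U$ if every pattern in $\{0,1\}^S$ occurs in $U$. By Pajor's lemma [15], $|U|$ is at most the number of shattered sets.

**Claim 2.** A fixed set $S$ of $k\ge1$ coordinates is shattered with probability at most $(1+2k)^m(24\phi\rho)^k/k!$.

*Proof of Claim 2.* We may assume that every pattern on $S$ is feasible. Condition on the no-load costs outside $S$, and write $c_S$ for those in $S$. For each pattern $a$, select $\pi^a$ independently of $c_S$, as in Lemma 6. If $a$ is the pattern of an optimal solution of (2), then $|\pi^a-\pi|\le\rho$ by (8).

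A ball of radius $\rho$ in an $m$-dimensional normed space is covered by $(1+2k)^m$ balls of radius $\rho/k$. Hence there is a list of at most $2^k(1+2k)^m$ price vectors, independent of $c_S$, one of which lies within $\rho/k$ of $\pi$.

For prices $\pi'$, the least total net cost of schedules with pattern $a$ has the form $c_S\cdot a+H(a,\pi')$, where $H$ does not depend on $c_S$. If $S$ is shattered, then at prices $\pi$ this function of $a$ varies by at most $2\rho$. At most $k$ units appear in $S$. By (F), the function therefore varies by at most $3\rho$ at some $\pi'$ of the list.

Fix $\pi'$. If $c_S$ and $c'_S$ both have this property, then $(c_S-c'_S)\cdot a$ varies by at most $6\rho$. This means that $\|c_S-c'_S\|_1\le6\rho$. The vectors with the property thus occupy volume at most $(12\rho)^k/k!$. Multiply by $\phi^k$ and by the length of the list. **End of Claim 2.**

Using $(1+2k)^m\le m!\,e^{1+2k}$ and $\sum_kx^k/(k!)^2\le e^{2\sqrt x}$, we obtain

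$$\mathbb E|U|\le e\,m!\sum_{k\ge0}\frac{(24e^2\phi\rho GT)^k}{(k!)^2}\le e\,m!\exp\Big(2\sqrt{72e^2\beta mT^2}\Big).$$

A binary tree has fewer than twice as many nodes as leaves, and the theorem follows. □

This proof does not use the absence of ramping. It applies to any convex hull formulation of the units whose binary variables are determined by the statuses.

### 5.2. The Weaker Formulations

*TC0* is obtained from *TC* by deleting the two terms with a maximum in (1). We take *3bin* and *1bin* in their versions without ramping from Appendix A of [10]. We use only the following property, which all three share. For a unit with $TU=1$ and a period $2\le t\le T-1$ with $u_t=1$, the upper bounds on $\hat p_t$ reduce to

$$\hat p_t\le SU+(\overline P-SU)u_{t-1},\qquad\hat p_t\le SD+(\overline P-SD)u_{t+1}.\tag{9}$$

Trees may now branch on arbitrary linear disjunctions in the binary variables. No cuts are added.

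**Theorem 11.** *Fix $T\ge3$, $L$ and positive numbers $V,\sigma,\alpha,\zeta$. Consider single-bus instances with $(L,V)$-bounded data, $|b_{gt}|\le V$, and a $(\kappa,1)$-deep market with $\kappa=O(1/G)$. Let the $c_{gt}$ be independent Gaussians with means in $[-V,V]$ and variance $\sigma^2$. Suppose that at least $\alpha G$ units share marginal costs $b_t$ and fixed technical data with $TU=1$ and $SU<SD<\overline P$.*

*Then there is $c>0$ such that, for large $G$, the following holds with probability at least $1-e^{-cG}$. If $\pi_t\ge b_t+\zeta$ for some $2\le t\le T-1$, then every tree for TC0, 3bin or 1bin whose leaves all have bound at least $\mathrm{LP}$ has at least $e^{cG}$ leaves.*

Here $\mathrm{LP}$ and $\pi$ are the root value and prices of *TC*. Three of the ten units in the self-scheduling experiment of [10] have technical data of this kind, and the peak prices there exceed their marginal costs.

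*Proof.* Put $d=\frac12\min(\overline P-SD,\,SD-SU)$ and $\xi=\zeta d/8$. For the units in the statement, consider two commitments: online exactly in $\{t\}$, and online exactly in $\{t-1,t\}$.

Fix $t$ and a price vector in $[-V,V]^T$. Apart from no-load costs, the net cost of any schedule is at most $3VT$ in absolute value. Suppose that:

- $c_{gt}<-6VT$;
- $c_{gs}>6VT$ for $s\notin\{t-1,t\}$;
- $c_{g,t-1}$ is within $\xi/2$ of the bounded value that makes the two commitments equally good.

Then both commitments are within $\xi/2$ of the least net cost. This event has probability bounded below by a constant, independently for different units. Apply Chernoff's bound on a finite $\xi/2$-net of price vectors, and then (F). With probability $1-e^{-\Omega(G)}$, for every $t$ there are $\Omega(G)$ units for which both commitments, optimally dispatched at prices $\pi$, have $R_g\le\xi$.

Take $t$ with $\pi_t\ge b_t+\zeta$, and choose $n=\lfloor\varepsilon G\rfloor$ of these units, where $\varepsilon>0$ is small. In period $t$ the two schedules produce $SU$ and $SD$ respectively. As in Theorem 10, there is a solution of (2) with all $R_g=0$ that differs from an optimal $\bar x$ in at most $T$ units. Give each chosen unit either of its two schedules. This produces $2^n$ solutions, each of which lies in a leaf.

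Suppose that two of them lie in one leaf and differ in at least $n/4$ units. Their midpoint lies in that leaf. In each unit where they differ, the midpoint has

$$u_{t-1}=\tfrac12,\qquad u_t=1,\qquad u_{t+1}=0,\qquad\hat p_t=\tfrac12(SU+SD).$$

By (9), this output can be raised by $d$. The binary variables do not change, so the point stays in the leaf. Identity (3) is algebraic and holds at this point too. Its residuals differ from $\bar z$ by at most $T+n\le2n$ in each period. Its cost is therefore at most

$$\mathrm{LP}+n\xi-\zeta dn/4+8\kappa Tn^2=\mathrm{LP}-n\big(\zeta d/8-8\kappa Tn\big).$$

For small $\varepsilon$ this is less than $\mathrm{LP}$, a contradiction.

Thus the solutions in any one leaf lie in a Hamming ball of radius $n/4$. By Hoeffding's inequality, such a ball has at most $2^ne^{-n/8}$ points. So there are at least $e^{n/8}$ leaves. □

## 6. Conclusion

For UC without ramping, with bounded data and priced imbalance, we have shown that the single-unit convex hull determines almost all of an optimal commitment once hourly costs are perturbed. Under the hypotheses of Theorems 8 and 9, the remaining decisions are made exactly in polynomial time, even when both the fleet and the horizon grow. On a fixed horizon in a deep market, tightness separates trees of bounded expected size from trees of exponential size.

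These results are asymptotic, and we report no experiments. Theorems 8, 9 and 11 use rare extreme costs, including negative ones in the last two, so their constants are far too large to predict actual running times. All the probabilistic bounds require noise that is independent across hours. Theorem 11 excludes cuts, and solver cuts did repair *TC0* in the experiments of [10]. It remains open whether the results for long horizons extend to ramping limits, or to noise of small bounded support.

## Appendix A. Hardness without Noise

Take a 3-Partition instance: $3n$ numbers in $(1/4,1/2)$ with sum $n$ and a common denominator $Q$ of polynomial magnitude. For each number create a unit with $\underline P=SU=SD=\overline P$ equal to that number and $TU=TD=1$. Let $T=n+1$, $D_t=t-1$ and $F_t(z)=\kappa|z|/2$, with $\kappa=1/G$. The only unit cost is a start-up cost $\eta=\kappa/(8nQ)$.

Any imbalance costs at least $\kappa/(2Q)>3n\eta$. So a solution of cost at most $3n\eta$ meets every demand exactly. All units are then off in the first period and on in the last, and each starts exactly once. Such a solution exists if and only if the numbers split into $n$ groups of sum one.

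Adding $3n$ units with output range $[0,1]$, no-load cost one and no other costs changes nothing, since they are never used. Hence (2) is strongly NP-hard under the deterministic hypotheses of Theorems 8 and 9.
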